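# Free Riding Limits the Power of Media Agencies: Prior-Free Ad Auctions against Stable Cartels of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A *media agency* that bids for competing advertisers can drive the revenue of an ad auction to zero. We show that the platform can defend itself by exploiting the agency's need to keep its clients. We consider an agency that knows its clients' valuations, uses arbitrary transfers, never overbids, and always maximizes the cumulative utility of its *current* clients. An advertiser who leaves can then free-ride on those who stay. The agency's *deficit* is the subsidy it needs to prevent every unilateral departure.

Our mechanism withholds a random number of top slots, *announces* that number, and runs VCG on the remaining slots. Suppose there are $m$ slots, valuations lie in $[0,1]$, and the mechanism is tuned to a bound $d\ge0$ on the deficit. It then loses $O(\sqrt{m(1+d)})$ in both revenue and welfare with respect to VCG without collusion. This holds for agencies of any size, all click-through rates, and all distributions of external bids. For $1\le d\le m$, the bound is optimal up to a constant factor among anonymous truthful mechanisms. If the number is kept secret, an agency with no deficit can cause a loss of $\Omega(m)$.

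Finally, we allow any number of agencies, with $n\ge m$ advertisers, $g\le n$ possible valuations, and departures unobserved by rival agencies. A second mechanism loses $O(n^{6/7}g^{1/7})$ in every equilibrium in which the agencies need no subsidy.

## 1 Introduction

Much of the bidding in digital advertising is delegated to *media agencies*. An agency often represents several advertisers in one auction, and it can lower some of their bids to reduce what the others pay. Romano et al. [2022] show that the resulting gain can be arbitrarily large in relative terms, and that nearly optimal bids and transfers can be computed efficiently. This raises the question of what the platform can do.

The known answers are discouraging. An agency that controls every bid acts as a single buyer, and a seller without a prior must give up a constant fraction of the revenue to such a buyer. However, the program of Romano et al. also contains *incentive constraints*: each client $i$ must receive at least a utility $t_i$, the value of leaving. They take the numbers $t_i$ as input. These numbers depend on the auction, and the platform chooses the auction.

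**Original Contributions.** We let $t_i$ be what client $i$ obtains by leaving while the agency keeps bidding optimally for the others. Thus the agency cannot commit to punishments that are costly to its remaining clients. We assume that it never overbids and that valuations lie in $[0,1]$.

Our main result is a variant of VCG that loses $O(\sqrt{m(1+d)})$ in revenue and welfare against every agency that can keep its clients with a subsidy of $d$ (Theorem 1). The platform needs no prior and no information on who colludes, and the agency may include all the advertisers. For $1\le d\le m$, we prove a matching lower bound for anonymous truthful mechanisms (Theorem 2).

The proof rests on a property of every VCG position auction (Lemma 2). An agency with a small deficit, however large, has a strategy that is within an additive *constant* of optimal and asks almost no sacrifice of its clients. A harmful agency with a small deficit must therefore be nearly indifferent between colluding and competing. An announced random change of supply makes this unlikely, while a secret one does not (Proposition 2).

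We then consider several agencies, with finitely many possible valuations and departures that rivals do not observe. Private signals give a loss that is sublinear in the number of advertisers (Theorem 3).

Our bounds are additive, so they are informative when many clicks are for sale. For few slots we obtain a guarantee against a weaker benchmark (Corollary 1). We do not determine the optimal rate for $d<1$ or for several agencies. We also do not treat agencies whose bids are distorted by limited liability.

**Related Works.** Goldberg and Hartline [2005] show that exact resistance to collusion with transfers essentially forces posted prices. Their approximate mechanisms, and those of McSherry and Talwar [2007], have guarantees that deteriorate with the size of the coalition. Chen and Micali [2012] obtain efficiency against arbitrary coalitions, but collect no revenue from an all-inclusive one. Other defenses use a prior [Pavlov, 2008; Che and Kim, 2009; Aggarwal et al., 2022] or a classifier that predicts who colludes [Kudva et al., 2025]. To our knowledge, no earlier prior-free mechanism approaches the competitive revenue against unidentified cartels of unbounded size with transfers.

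Our stability notion is the internal stability of d'Aspremont et al. [1983], and the advantage of staying outside a cartel goes back to Stigler [1950]. Decarolis et al. [2020] use a related, recursive outside option to analyze agencies without transfers in GSP and VCG. Bachrach [2010] studies the core of a multi-unit cartel.

The ideas that pivotal members sustain cooperation and that noise destroys pivotality appear in Bagnoli and Lipman [1988], Mailath and Postlewaite [1990], Segal [1999], and Al-Najjar and Smorodinsky [2000]. The variance argument in Lemma 5 comes from this literature. Supply uncertainty that is *hidden* from bidders is known to discipline small bidders [Swinkels, 2001; Feldman et al., 2016]. Our exchange arguments use the lattice method of Topkis [1978].

## 2 Preliminaries

There are $m$ *slots* with click-through rates $1\ge\lambda_1\ge\dots\ge\lambda_m>0$, and $\lambda_j:=0$ for $j>m$. The agency manages a set $N_c:=\{1,\dots,n_c\}$ of *colluders*, or *clients*. It knows their valuations per click $1\ge v_1\ge\dots\ge v_{n_c}>0$. Clients with valuation zero play no role and are omitted.

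The valuations $e_1\ge e_2\ge\dots$ of the *external agents* lie in $[0,1]$. They are drawn from an arbitrary joint distribution known to the agency. All lists of bids and valuations are padded with zeros, and $y^+:=\max\{y,0\}$.

Let $K\in\{0,\dots,m\}$ be an independent random variable with $\mathbb P(K\ge j)=\lambda_j$. Given sorted bids $b$, VCG gives the $j$-th bidder $\lambda_j$ expected clicks and charges $\sum_{k\ge j}(\lambda_k-\lambda_{k+1})b_{k+1}$. In expectation, this is the same as selling $K$ identical units at the $(K+1)$-th highest bid. We use this representation throughout.

Let $\theta$ be the $(K+1)$-th highest valuation among all advertisers. Without collusion, VCG has revenue and welfare

$$\mathrm{Rev}^*:=\mathbb E[K\theta],\qquad \mathrm{SW}^*:=\mathbb E[\text{sum of the $K$ highest valuations}].$$

The *$z$-shifted auction* withholds the first $z$ slots and runs VCG with rates $(\lambda_{z+j})_{j\ge1}$. Its supply is $(K-z)^+$.

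In VCG auctions with one agency, ties are broken in favor of its current clients, and among them by valuation. This convention makes the agency's utility upper semicontinuous, so that its optimum is attained. The platform need not implement it. Under any other rule, the bids $b_i+\varepsilon(v_i-b_i)$ approach the same utility as $\varepsilon\to0$. Hence bids that are optimal under that rule are optimal under ours, with the same prices and utilities.

## 3 Problem Formulation

A *mechanism* draws a signal, announces it, and then runs a possibly randomized auction. It is *truthful* if, for every signal, bidding one's valuation is a dominant strategy for an individual advertiser and gives non-negative expected utility. Advertisers outside the agency bid truthfully. Clients decide whether to stay before the signal is drawn, as happens when contracts last longer than single auctions.

**Assumption 1.** *After seeing the signal, the agency submits bids that maximize the cumulative expected utility of its current clients, and no bid exceeds the client's valuation.*

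In VCG, overbidding never helps the agency. Maximizing cumulative utility is what the optimal solution of Romano et al. does under arbitrary transfers, and we apply the same rule after a departure. The choice among optimal bids may be adversarial. We treat deterministic choices. Random choices follow by averaging, since our bounds are affine in the deficit defined below.

Let $U$ be the cumulative expected utility when all clients stay, that is, the value of their clicks minus the payments to the platform. Let $t_i$ be the expected utility of client $i$ when it alone leaves and bids $v_i$, and the agency, knowing this, bids for $N_c\setminus\{i\}$. If $r_i$ is the expected value of $i$'s clicks and $\pi_i$ is their expected cost, the transfers $\tau_i$ must satisfy

$$\text{IC: } r_i-\tau_i\ge t_i\quad\forall i\in N_c,\qquad\qquad \text{IR: } \sum_i\tau_i\ge\sum_i\pi_i .$$

Such transfers exist if and only if the *deficit*

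$$D:=\sum_{i\in N_c}t_i-U$$

is at most zero. We call the agency *$d$-stable* if $D\le d$, and *stable* if $D\le0$. A positive $d$ accounts for subsidies, switching costs, or approximate IC constraints.

The *loss* of a mechanism is $\max\{\mathrm{Rev}^*-\mathrm{Rev},\ \mathrm{SW}^*-\mathrm{SW}\}$, where $\mathrm{Rev}$ and $\mathrm{SW}$ are its expected revenue and welfare when all clients stay. The platform wants a small loss against every $d$-stable agency.

Two negative results delimit this problem. Their proofs are Examples 1 and 2 in the Supplementary Material, which also contains all other proofs. The first concerns the values $t_i$ suggested for VCG by Romano et al., which amount to a commitment to dissolve the cartel after any departure.

**Proposition 1.** *Suppose that $t_i$ is instead $i$'s utility when everybody bids truthfully. Then every agency can satisfy IC and IR. With $m$ slots of rate one, every truthful mechanism has loss at least $m/4$ on some instance.*

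The second shows that free riding alone does not protect VCG, even with secret noise.

**Proposition 2.** *Let there be $m$ slots of rate one, with $m$ a multiple of $10$. Suppose the platform runs the $Z$-shifted auction, where $Z$ has any distribution on $\{0,\dots,m/10\}$ and is not announced. Then some stable agency reduces the revenue to zero on an instance with $\mathrm{Rev}^*\ge3m/8$.*

## 4 Free-Riding Bound

In this section, we fix one VCG auction with arbitrary rates. The results will later be applied to shifted auctions.

A *state* is a realization of $(K,e)$. In each state, let $c_j:=e_{K+1-j}$ for $0\le j\le K$, and $c_j:=\infty$ for $j>K$. This sequence is non-decreasing, and $c_j$ is the bid needed to win a $j$-th unit against the external agents.

A *schedule* is a non-increasing sequence $\beta$ of bids in $[0,1]$ with finitely many nonzero entries. It is *admissible* if $\beta\le v$ componentwise. Its *outcome* is the pair formed by the number of units it wins and the price:

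$$q(\beta):=|\{j\ge1:\beta_j\ge c_j\}|,\qquad p(\beta):=\max\{c_{q(\beta)},\ \beta_{q(\beta)+1}\}.$$

Note that $p\le c_{q+1}$, and that $p\le\beta_q$ if $q\ge1$. Define

$$w(\beta):=\sum_{1\le j\le q(\beta)}\big(v_j-p(\beta)\big),\qquad \ell(\beta):=\sum_{j>q(\beta)}\big(v_j-p(\beta)\big)^+,$$

and let $W:=\mathbb E[w]$ and $L:=\mathbb E[\ell]$.

Prices depend only on the sorted bids, and it is best for the agency to assign those bids in order of valuation. Hence $U$ is the maximum of $W$ over admissible schedules, and we identify optimal bids with their schedule. We call $L$ the *sacrifice*: it is the utility forgone by clients who would like to buy at the market price but do not. For admissible $\beta$,

$$w(\beta)+\ell(\beta)=\sum_{i\in N_c}\big(v_i-p(\beta)\big)^+. \tag{1}$$

We write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

**Lemma 1.** *In every state, the outcomes of two schedules $\beta,\beta'$ are comparable componentwise. The larger is the outcome of $\beta\vee\beta'$, and the smaller is that of $\beta\wedge\beta'$. Hence every function $f$ of the state and the outcome satisfies*

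$$f(\beta\vee\beta')+f(\beta\wedge\beta')=f(\beta)+f(\beta').$$

Each departure may lead the agency to a different schedule, and bounding these reactions one at a time gives an error that grows with $n_c$. We instead take the upper envelope of all of them. Its total cost to the agency turns out to be constant.

**Lemma 2.** *Under Assumption 1, in every VCG auction there is an admissible schedule $X$ with*

$$W(X)\ge U-2\qquad\text{and}\qquad L(X)\le D+2 .$$

In particular, $D\ge-2$. However much collusion earns, an agency that keeps all its clients retains at most $2$ for itself.

## 5 Single Agency Setting

In this section, we turn Lemma 2 into a guarantee for the platform. The mechanism has one parameter, an integer $x\ge1$.

> **Algorithm 1: Announced-Shift VCG**
> 1. Draw $Z\in\{1,\dots,x\}$ with $\mathbb P(Z=k)=\frac{2k}{x(x+1)}$.
> 2. Announce $Z$ to all advertisers.
> 3. Collect the bids and run the $(x+Z)$-shifted auction.

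The mechanism is truthful, since it runs VCG for every value of $Z$.

The agency need not use the schedule $X$ of Lemma 2. However, if $r$ more slots are withheld, the prices it does choose are almost as high as those of $X$. To compare the two auctions, we represent the withheld slots by $r$ bids equal to one.

**Lemma 3.** *Fix a VCG auction and an admissible $X$ with $W(X)\ge U-2$. Let $B$ be any optimal schedule in its $r$-shifted version, $r\ge1$, and let $A$ consist of $r$ ones followed by $B$. Then*

$$r\,\mathbb E\big[(p(X)-p(A))^+\big]\le W(X\wedge A)-W(X)\le2 .$$

Moreover, once $z$ slots are withheld, a price below $\theta$ requires a sacrifice from at least $z$ clients. This links the deficit in one auction to the loss in another. Let $D_z$ be the deficit in the announced $z$-shifted auction.

**Lemma 4.** *Under Assumption 1, for all integers $z,r\ge1$, the loss of the announced $(z+r)$-shifted auction is at most*

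$$z+r+\frac{m(D_z+2)}{z}+\frac{2m}{r}.$$

Comparing each value $k$ of $Z$ with $\lceil k/2\rceil$ gives our main result.

**Theorem 1.** *Under Assumption 1, for all click-through rates, all agencies, and all distributions of external valuations, Algorithm 1 has loss at most*

$$2x+\frac{4m(D+5)}{x},$$

*where $D$ is the agency's deficit under this mechanism. In particular, for $d\ge0$ and $x=\lceil\sqrt{2m(d+5)}\,\rceil$, the loss against every $d$-stable agency is at most $4\sqrt{2m(d+5)}+2$.*

The bound is affine in $D$. It therefore also bounds the average loss over many keywords when the agency balances its books only on average.

A platform with few slots can create more by rotating ads.

**Corollary 1.** *Let $\Lambda:=\sum_j\lambda_j$, let $h\ge m$ be an integer, and let $\theta_h$ be the $(h+1)$-th highest valuation. Under Assumption 1, there is a truthful prior-free mechanism with revenue at least $\Lambda\,(\mathbb E[\theta_h]-15/\sqrt h)$ against every stable agency.*

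Finally, we show that Theorem 1 is tight for $1\le d\le m$. A mechanism is *anonymous* if, for every signal, permuting the bids permutes the expected allocations and payments. It may use any announcement and any secret randomization, and it may pay advertisers.

**Theorem 2.** *Let there be $m$ slots of rate one, and let $d>0$. If an anonymous truthful mechanism has loss at most $R$ against every $d$-stable agency satisfying Assumption 1, including the empty one, then*

$$R(4R+2)\ge d(m-4R).$$

*In particular, $R\ge\sqrt{md}/12$ for $1\le d\le m$. The same holds without anonymity if the guarantee also covers random sets of clients, with deficit and loss averaged.*

## 6 Multiple Agencies Setting

In this section, $n\ge m$ advertisers are partitioned into any number of agencies. An independent advertiser is an agency with one client. Valuations and bids belong to a known set $G\subset[0,1]$ of size $g\le n$. The valuations have an arbitrary joint distribution, and each agency observes those of its clients.

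A public signal changes the bids of all rivals at once, so the comparison in Lemma 3 is no longer available. We therefore send each advertiser a *private* signal, which is also seen by its current agency.

The agencies play a Bayes–Nash equilibrium in which each maximizes its clients' cumulative utility without overbidding. If $i$ leaves, it bids truthfully, and its former agency best-responds knowing $v_i$. The other agencies do not observe the departure and keep their strategies. This defines $t_i$, and $D$ now denotes the sum of the agencies' deficits.

> **Algorithm 2: Private-Signal VCG**, with $x:=\lceil n^{6/7}g^{1/7}\rceil$ and $\delta:=(g/x)^{1/3}$
> 1. Send each advertiser $i$ an independent signal $s_i$. With probability $1-\delta$ it says "active". Otherwise it is uniform on $G$, and $i$ is *benched*.
> 2. Also send $i$ independent numbers $\nu_i(u)$, uniform on $[0,1/g]$, one for each midpoint $u$ between consecutive elements of $G$.
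> 3. Collect the bids of the active advertisers. Replace each benched $i$ by a house ad. Its bid is $s_i$ with probability $1-\delta$, and a fresh uniform element of $G$ otherwise.
> 4. With probability $1-1/n$, run the *main auction*. This is the $Z$-shifted auction, with $Z$ secret and uniform on $\{x+1,\dots,2x\}$, and with ties broken by index.
> 5. Otherwise, pick $i$ uniformly and draw the price $u$ with probability $\nu_i(u)$. If a price is drawn and $i$ is active and bids above it, sell the first slot to $i$ at that price per click.

Every realization is a VCG auction or a posted price, so the mechanism is truthful. Equilibria exist by the theorem of Milgrom and Weber [1985], since action sets are finite and the type distribution is absolutely continuous with respect to the product of its marginals.

The signals are designed so that an agency faces the same decision problem when $i$ leaves as when $i$ is benched with $s_i=v_i$. Steps 2 and 5 make the solution of this problem unique. A departure thus affects prices only as much as one of many independent signals does.

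Let $p$ be the price in the main auction, with $p:=1$ if $K<Z$.

**Lemma 5.** *In every equilibrium of Algorithm 2,*

$$\sum_i t_i\ge\mathbb E\Big[\sum_i(v_i-p)^+\Big]-\tfrac32n\delta-1 .$$

**Theorem 3.** *In the setting of this section, for every partition into agencies and every equilibrium, Algorithm 2 has loss at most $8x+nD/x$. In particular, if all agencies are stable, the loss is $O(n^{6/7}g^{1/7})$.*

## References

- G. Aggarwal, K. Bhawalkar, G. Guruganesh, and A. Perlroth. Maximizing revenue in the presence of intermediaries. *ITCS*, 2022.
- N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Economic Theory*, 92, 2000.
- Y. Bachrach. Honor among thieves: Collusion in multi-unit auctions. *AAMAS*, 2010.
- M. Bagnoli and B. Lipman. Successful takeovers without exclusion. *Review of Financial Studies*, 1, 1988.
- D. Bergemann and K. Schlag. Pricing without priors. *J. European Economic Association*, 6, 2008.
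- Y.-K. Che and J. Kim. Optimal collusion-proof auctions. *J. Economic Theory*, 144, 2009.
- J. Chen and S. Micali. Collusive dominant-strategy truthfulness. *J. Economic Theory*, 147, 2012.
- C. d'Aspremont, A. Jacquemin, J. Gabszewicz, and J. Weymark. On the stability of collusive price leadership. *Canadian J. Economics*, 16, 1983.
- F. Decarolis, M. Goldmanis, and A. Penta. Marketing agencies and collusive bidding in online ad auctions. *Management Science*, 66, 2020.
- M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis. The price of anarchy in large games. *STOC*, 2016.
- A. Goldberg and J. Hartline. Collusion-resistant mechanisms for single-parameter agents. *SODA*, 2005.
- S. Kudva, E. Dowling, and A. Aswani. Collusion-resistant auction design using side information. arXiv:2511.12456, 2025.
- G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 57, 1990.
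- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- P. Milgrom and R. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10, 1985.
- G. Pavlov. Auction design in the presence of collusion. *Theoretical Economics*, 3, 2008.
- G. Romano, M. Castiglioni, A. Marchesi, and N. Gatti. The power of media agencies in ad auctions: Improving utility through coordinated bidding. *IJCAI*, 2022. arXiv:2204.13772.
- I. Segal. Contracting with externalities. *Quarterly J. Economics*, 114, 1999.
- G. Stigler. Monopoly and oligopoly by merger. *American Economic Review*, 40, 1950.
- J. Swinkels. Efficiency of large private value auctions. *Econometrica*, 69, 2001.
- D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

---

# Supplementary Material

## A Appendix – Examples

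**Example 1** (proof of Proposition 1). The agency can bid truthfully, so $U\ge\sum_it_i$ for these values $t_i$, and IC and IR are feasible. The rest is a two-point version of the argument of Bergemann and Schlag [2008].

Take $m+1$ colluders and no external agents. When all valuations are $1/2$, suppose that the agency wins $a$ slots and pays $P$ in expectation. Then $a/2\ge P$, and the revenue loss is $m/2-P$. When all valuations are $1$, the agency can submit the same bids, so $U\ge a-P\ge P$. The revenue is then at most $m-P$, and the loss is at least $P$. One of the two losses is at least $m/4$. ∎

**Example 2** (proof of Proposition 2). Let $Q:=m/2-Z\in[2m/5,\,m/2]$ and $\kappa:=\mathbb E[Q]$. Take $s:=4m/5$ colluders with valuation $1$, and $m/2$ external agents with valuation $\theta$, where $s(1-\theta)=\kappa-1/4$. Then $0<1-\theta\le5/8$, and $\mathrm{Rev}^*=m\theta\ge3m/8$.

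Suppose that exactly $j$ clients bid at least $\theta$. If $j>Q$, the price is at least $\theta$ and the agency earns at most $j(1-\theta)$. If $j\le Q$, it wins at most $Q$ slots. Hence:

- for $j>m/2$, it earns at most $s(1-\theta)<\kappa$;
- for $j\le m/2$, we have $j(1-\theta)\le5m/16<Q$, so it earns at most $Q$, with equality only at price zero.

Bidding zero for everybody earns $\kappa$. Thus $U=\kappa$, and every optimal strategy gives zero revenue.

After a departure, the same bounds hold with $Q-1$ in place of $Q$. If $j\le m/2-1$, then $j(1-\theta)\le2m/5-1\le Q-1$, so the agency earns at most $\kappa-1$. Truthful bids earn $(s-1)(1-\theta)\ge\kappa-7/8$. The agency therefore chooses $j\ge m/2$, and the price is always at least $\theta$. So $\sum_it_i\le s(1-\theta)<U$, and the agency is stable. ∎

## B Appendix – Proofs

### Proof of Lemma 1

Let $(q,p)$ and $(q',p')$ be the two outcomes, with $q\ge q'$. The sets $\{j:\beta_j\ge c_j\}$ and $\{j:\beta'_j\ge c_j\}$ are initial segments. Hence $\beta\vee\beta'$ wins $q$ units and $\beta\wedge\beta'$ wins $q'$ units. If $q=q'$, the claim follows from the formula for the price.

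If $q>q'$, then $p'\le c_{q'+1}\le c_q\le p$. Since $\beta'_{q+1}\le\beta'_{q'+1}<c_{q'+1}\le c_q$, the price of $\beta\vee\beta'$ is $p$. Since $\beta_{q'+1}\ge c_{q'+1}>\beta'_{q'+1}$, the price of $\beta\wedge\beta'$ is $p'$. ∎

### Proof of Lemma 2

*Step 1: the agency's problem after a departure.* Fix $i\in N_c$. Let $\beta$ be an admissible schedule whose last entry equal to $v_i$ is in position $k$. Deleting one copy of $v_i$ from both $\beta$ and $v$ preserves their componentwise order. So, after $i$ leaves, the agency can bid in such a way that its bids together with $v_i$ form $\beta$.

If $q(\beta)<k$, its $q$ winners have valuations at least $v_i$, and these sum to $v_1+\dots+v_q$. If $q(\beta)\ge k$, it has $q-1$ winners, whose valuations sum to $v_1+\dots+v_q-\max\{v_i,v_q\}$. Its utility in each state is therefore $w(\beta)-\phi_k(\beta)$, where

$$\phi_k(\beta):=\mathbb 1\{q(\beta)\ge k\}\,\big(\max\{v_i,v_{q(\beta)}\}-p(\beta)\big)\in[0,1].$$

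Let $\gamma^i$ be the schedule, including $v_i$, that results from the agency's actual choice. Let $a_i$ be the last position of $v_i$ in it. Then $\gamma^i$ is admissible and $t_i=\mathbb E[(v_i-p(\gamma^i))^+]$. By optimality, for all $\beta$ and $k$ as above,

$$W(\gamma^i)-\mathbb E[\phi_{a_i}(\gamma^i)]\ge W(\beta)-\mathbb E[\phi_k(\beta)]. \tag{2}$$

*Step 2: the envelope.* Let $X^0$ be an optimal schedule with $X^0_1=v_1$. One exists, because raising the first entry to $v_1$ changes the outcome only if $q=0$, and then $w$ goes from zero to a non-negative value. Define

$$X^i:=X^{i-1}\vee\gamma^i,\qquad X:=X^{n_c},\qquad h_i:=|\{j:X^{i-1}_j\ge v_i\}|\ge1 .$$

Fix $i$, and let $Y:=X^{i-1}\wedge\gamma^i$ and $k:=\min\{a_i,h_i\}$. The entries of $Y$ are at least $v_i$ up to position $k$, and smaller than $v_i$ afterwards. Let $\hat Y$ be $Y$ with entry $k$ lowered to $v_i$. By Lemma 1 and by (2) with $\beta=\hat Y$,

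$$W(X^{i-1})-W(X^i)=W(Y)-W(\gamma^i)\le\mathbb E[\Delta_i], \tag{3}$$

where

$$\Delta_i:=w(Y)-w(\hat Y)+\phi_k(\hat Y)-\phi_{a_i}(\gamma^i).$$

We show that $\sum_i\Delta_i\le2$ in every state.

*Step 3: bounding one term.* Fix a state. Let $\mu(\beta):=v_{q(\beta)}-p(\beta)$, with $v_0:=1$. This function lies in $[0,1]$ on admissible schedules and is non-increasing in the outcome. By Lemma 1,

$$\eta_i:=\mu(X^{i-1})-\mu(X^i)=\mu(Y)-\mu(\gamma^i)\ge0,\qquad\text{and}\qquad\sum_i\eta_i\le1 .$$

There are three cases.

1. *$q(Y)<k$.* Lowering entry $k$ keeps the quantity and does not raise the price. So $w(\hat Y)\ge w(Y)$ and $\phi_k(\hat Y)=0$, which gives $\Delta_i\le0$.

2. *$q(Y)\ge k$ and $c_{a_i}\le v_i$.* Then $c_k\le v_i$, so $\hat Y$ and $Y$ have the same outcome. Also $q(\gamma^i)\ge a_i$. Since $q(Y)\le q(\gamma^i)$,
$$\Delta_i=\max\{v_i,v_{q(Y)}\}-\max\{v_i,v_{q(\gamma^i)}\}+p(\gamma^i)-p(Y)\le\eta_i .$$

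3. *$q(Y)\ge k$ and $c_{a_i}>v_i$.* Then $k\le q(Y)\le q(\gamma^i)<a_i$. Hence $\phi_{a_i}(\gamma^i)=0$, and
$$k=h_i<a_i,\qquad q(X^{i-1})\ge h_i. \tag{4}$$
If $c_k\le v_i$, then $\hat Y$ and $Y$ have the same outcome, and $\Delta_i=\phi_k(\hat Y)\le1$. If $c_k>v_i$, then $q(Y)=k$, $q(\hat Y)=k-1$, and $p(\hat Y)\le p(Y)$. So $\Delta_i=w(Y)-w(\hat Y)\le v_k-p(Y)\le1$.

*Step 4: Case 3 occurs at most once per state.* Suppose it occurs for $i$. Let $i'>i$ and $h:=h_{i'}$. For every $j<i'$, we have $X^{i'-1}_{a_j}\ge\gamma^j_{a_j}=v_j\ge v_{i'}$, so $h\ge a_j$.

Consequently $\gamma^j_h\le v_j\le v_i$ for $i\le j<i'$. Also $X^{i-1}_h<v_i$, because $h\ge a_i>h_i$. Therefore

$$X^{i'-1}_h\le v_i<c_{a_i}\le c_h .$$

Thus $q(X^{i'-1})<h_{i'}$. By (4), Case 3 does not occur for $i'$.

*Step 5: conclusion.* Steps 3 and 4 give $\sum_i\Delta_i\le\sum_i\eta_i+1\le2$. Summing (3) gives $W(X)\ge U-2$.

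The schedule $X$ is admissible, and $p(X)\ge p(\gamma^i)$ for every $i$. By (1),

$$\sum_it_i\ge\mathbb E\Big[\sum_i(v_i-p(X))^+\Big]=W(X)+L(X)\ge U-2+L(X).$$

Hence $L(X)\le D+2$. ∎

### Proof of Lemma 3

Let $\bar v$ consist of $r$ ones followed by $v$, and define

$$\bar w(\beta):=\sum_{1\le j\le q(\beta)-r}\big(v_j-p(\beta)\big).$$

Suppose that $\beta\le\bar v$ begins with $r$ ones. Its remaining entries form an admissible schedule, and $\bar w(\beta)$ is the utility of that schedule in the $r$-shifted auction. Both $A$ and $A\vee X$ have this form, since $X\le v\le\bar v$. The optimality of $B$ gives

$$\mathbb E[\bar w(A)]\ge\mathbb E[\bar w(A\vee X)]. \tag{5}$$

Let $M:=w-\bar w$. We claim that, in every state,

$$M(A)-M(A\vee X)\ge r\,(p(X)-p(A))^+. \tag{6}$$

If the outcome of $X$ is at most that of $A$, both sides are zero. This includes the states with $K<r$, where $A$ has the largest possible outcome $(K,1)$. In the remaining states, $A\vee X$ has the outcome of $X$, and $q(X)\ge q(A)\ge r$. For $q\ge r$ we have $M=\sum_{j=0}^{r-1}v_{q-j}-rp$. The sum is non-increasing in $q$, which proves (6).

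By Lemma 1, (5), and (6),

$$W(X\wedge A)-W(X)=W(A)-W(A\vee X)\ge r\,\mathbb E[(p(X)-p(A))^+].$$

Finally, $X\wedge A$ is admissible, so $W(X\wedge A)\le U\le W(X)+2$. ∎

### Proof of Lemma 4

Every loss is at most $m$, and $D_z+2\ge0$ by Lemma 2. So we may assume $z<m$.

Apply Lemmas 2 and 3 to the $z$-shifted auction, whose supply is $K':=(K-z)^+$. Take for $B$ the schedule that the agency uses in the $(z+r)$-shifted auction. Below, $c$, $q$, $p$, $w$, and $\ell$ refer to the supply $K'$. With $Y:=X\wedge A$, we have

$$L(X)\le D_z+2,\qquad\mathbb E[(p(X)-p(A))^+]\le2/r,\qquad W(Y)\ge W(X). \tag{7}$$

*Revenue.* In a state with $K\le z+r$, the benchmark $K\theta$ is at most $z+r$. In any other state, the revenue is $(K-z-r)\,p(A)$. It falls short of $K\theta$ by at most

$$z+r+m\,(\theta-p(X))^++m\,(p(X)-p(A))^+ .$$

Suppose that $\theta>p(X)$ in such a state, and let $q:=q(X)$. Since $p(X)\ge c_q=e_{K'-q+1}$, at most $K'-q$ external agents have valuation at least $\theta$. At least $K+1$ advertisers have such a valuation, so at least $q+z+1$ clients do. Hence $\ell(X)\ge z\,(\theta-p(X))$. Taking expectations and using (7) proves the bound for revenue.

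*Welfare.* For $0\le q\le K'$, let

$$S(q):=\sum_{j=1}^{K'}e_j+\sum_{j=1}^q(v_j-c_j).$$

This is the welfare when the top $q$ clients and the top $K'-q$ external agents win. Its maximum is the sum of the $K'$ highest valuations. We have $v_j\ge c_j$ for $j\le q(X)$, and $c_j\ge p(X)$ for $j>q(X)$. Thus $S(q(X))\ge\max_qS(q)-\ell(X)$, and

$$\mathbb E[S(q(X))]\ge\mathrm{SW}^*-z-L(X).$$

Next, $c_j\ge p(Y)$ for $j>q(Y)$, so

$$S(q(X))-S(q(Y))\le\sum_{q(Y)<j\le q(X)}\big(v_j-p(Y)\big)=w(X)-w(Y)+q(X)\big(p(X)-p(Y)\big).$$

Here $p(X)-p(Y)=(p(X)-p(A))^+$. By (7), the right-hand side has expectation at most $2m/r$.

Finally, the welfare of the $(z+r)$-shifted auction is

$$\sum_{j=1}^{K'}e_j+\sum_{j=1}^{q(A)}(\bar v_j-c_j)-\min\{q(A),r\}.$$

Each term $\bar v_j-c_j$ is non-negative, since $\bar v_j\ge A_j\ge c_j$. As $\bar v\ge v$ and $q(A)\ge q(Y)$, this welfare is at least $S(q(Y))-r$.

The welfare loss is therefore at most $z+r+(D_z+2)+2m/r$. This implies the claim, because $z<m$. ∎

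### Proof of Theorem 1

For $2\le k\le x$, apply Lemma 4 with $z=x+\lceil k/2\rceil$ and $r=\lfloor k/2\rfloor\ge k/3$. Given $Z=k$, the loss is at most

$$2x+\frac mx\big(D_{x+\lceil k/2\rceil}+2\big)+\frac{6m}{k}.$$

This also holds for $k=1$, since every loss is at most $m$ and $D_z+2\ge0$ for all $z$.

We have $\mathbb E[1/Z]=2/(x+1)$. Moreover, $\mathbb P(\lceil Z/2\rceil=k)\le4\,\mathbb P(Z=k)$, because $(2k-1)+2k\le4k$. Since $D=\mathbb E[D_{x+Z}]$ and all terms $D_z+2$ are non-negative,

$$\mathbb E\big[D_{x+\lceil Z/2\rceil}+2\big]\le4(D+2).$$

The loss is thus at most $2x+4m(D+2)/x+12m/x=2x+4m(D+5)/x$. Substituting the stated value of $x$ gives the second claim. ∎

### Proof of Corollary 1

Create $h$ virtual slots, and assign the real slots to them by a secret, uniformly random injection. Each virtual slot has rate $\Lambda/h$. All utilities, payments, and deficits are then $\Lambda/h$ times those for $h$ slots of rate one.

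For $h$ slots of rate one, $\mathrm{Rev}^*=h\,\mathbb E[\theta_h]$. Theorem 1 with $d=0$ gives a loss of at most $4\sqrt{10h}+2\le15\sqrt h$. Multiplying by $\Lambda/h$ proves the claim. ∎

### Proof of Theorem 2

Welfare losses are non-negative, so $R\ge0$. The inequality is trivial if $4R\ge m$. Otherwise, let $s^*:=\lfloor4R\rfloor+2\le m+1$.

Consider $m+1$ advertisers with valuation $1$, of whom $s$ are clients. By anonymity, we may let all agencies of the same size use the same bids. Let $U(s)\ge0$ be the agency's utility, and let $u(s)\ge0$ be the utility of each outsider. The deficit is $s\,u(s-1)-U(s)$ for $s\ge1$, and zero for $s=0$. Revenue equals welfare minus the advertisers' utilities, and $\mathrm{Rev}^*=m$. So the loss is at least

$$U(s)+(m+1-s)\,u(s). \tag{8}$$

We first show that $U(s^*)>R$. Consider the instance with no agency in which $s^*$ advertisers have valuation $1/2$ and the other $m+1-s^*$ have valuation $1$. Its optimal welfare is $(m+1-s^*)+(s^*-1)/2$. Suppose that the first group wins $a$ slots in expectation. The welfare guarantee gives $a/2\ge(s^*-1)/2-R>R$, and individual rationality bounds the group's payment by $a/2$. An agency with $s^*$ clients of valuation $1$ can bid $1/2$ for each of them, so $U(s^*)\ge a/2>R$.

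By (8), the agency of size $s^*$ is not $d$-stable. Hence $u(s^*-1)>d/s^*$. Let $s\le s^*-1$ be the least size with $u(s)>d/s^*$. By minimality, the agency of size $s$ is $d$-stable. Then (8) gives

$$R\ge(m+2-s^*)\,\frac d{s^*}\ge\frac{d\,(m-4R)}{4R+2}.$$

Now let $1\le d\le m$. If $R\ge m/8$, then $R\ge\sqrt{md}/8$. Otherwise, $6\max\{R,R^2\}\ge md/2$, which gives $R\ge\sqrt{md}/12$.

Without anonymity, draw the clients uniformly among the sets of size $s$. Let $U(s)$ and $u(s)$ be the average utilities of the agency and of an outsider. Removing a random client from a random set of size $s$ yields a random set of size $s-1$ with a random outsider. So the average deficit is again $s\,u(s-1)-U(s)$, and the same proof applies. ∎

### Proof of Lemma 5

Fix an agency $C$ with $n_C$ clients, and condition throughout on their valuations.

*Optimal bids are almost surely unique.* Fix the rivals' strategies and the signals $s_j$ seen by the agency. The utility of a bid vector $b$ is a term that does not depend on the agency's numbers $\nu_j$, plus

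$$\frac{\lambda_1}{n^2}\sum_{j}\ \sum_{u<b_j}\nu_j(u)\,(v_j-u),$$

where $j$ ranges over its active clients. No midpoint equals a valuation. So the difference between the utilities of two distinct bid vectors is a non-constant affine function of the $\nu_j(u)$, and it vanishes with probability zero. There are finitely many bid vectors, so the optimum is almost surely unique.

*A departure acts like a signal.* Suppose that $i\in C$ leaves. The entry with index $i$ in the main auction is then $v_i$ with probability $1-\delta$, and uniform on $G$ otherwise. The same is true if $i$ stays and $s_i=v_i$. In both cases, the agency maximizes the utility of its other active clients against the same rival strategies.

By uniqueness, it submits the same bids, so $p$ has the same distribution in the two cases. The departed client obtains $(v_i-p)^+$ whenever it is active and the main auction is run, and a non-negative utility otherwise. Hence

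$$t_i\ge\mathbb E\big[(v_i-p)^+\mid s_i=v_i\big]-\delta-1/n. \tag{9}$$

*Signals have little influence.* For $y\in[0,1)$, let $f_y:=\mathbb P\big(p\le y\mid(s_j)_{j\in C}\big)$. We have $p\le y$ exactly when the number of entries above $y$ is at most $K-Z$. The entries indexed by $C$ contribute between $0$ and $n_C$ to this number, and the other entries are independent of the signals of $C$.

Since $Z$ is independent of the entries and of $K$, and uniform on $x$ values, $f_y$ ranges in an interval of length at most $\min\{1,n_C/x\}$. Thus $\operatorname{Var}(f_y)\le n_C/(4x)$.

The variables $\mathbb E[f_y\mid s_i]-\mathbb E[f_y]$, for $i\in C$, are projections of $f_y-\mathbb E[f_y]$ on mutually orthogonal subspaces. So their variances sum to at most $\operatorname{Var}(f_y)$. Let $\xi_i(y):=\mathbb E[f_y\mid s_i=v_i]-\mathbb E[f_y]$. The event $s_i=v_i$ has probability $\delta/g$, so

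$$\frac\delta g\sum_{i\in C}\xi_i(y)^2\le\frac{n_C}{4x}.$$

By the Cauchy–Schwarz inequality and $\delta^3=g/x$,

$$\sum_{i\in C}|\xi_i(y)|\le\frac{n_C}2\sqrt{\frac g{\delta x}}=\frac{n_C\,\delta}2 .$$

Finally, $(v_i-p)^+=\int_0^{v_i}\mathbb 1\{p\le y\}\,dy$. Removing the conditioning on $s_i$ in (9) therefore costs at most $n_C\delta/2$ in total over $i\in C$. Averaging over the valuations and summing over the agencies proves the lemma. ∎

### Proof of Theorem 3

Let $H$ be the set of advertisers who win in the main auction, excluding house ads. Let $n_B$ be the number of benched advertisers. Define

$$\ell:=\sum_{i\notin H}(v_i-p)^+,\qquad L:=\mathbb E[\ell].$$

Nobody overbids, so $v_i\ge p$ for $i\in H$. The agencies' total utility is thus at most $\mathbb E[\sum_{i\in H}(v_i-p)]+1$. By Lemma 5,

$$L\le D+\tfrac32n\delta+2 .$$

If $p>0$ and $K\ge Z$, all $K-Z$ units are assigned, and at most $n_B$ go to house ads. If $K<Z$, then $K<2x$. Hence, in every case,

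$$(K-|H|)\,p\le2x+n_B. \tag{10}$$

*Revenue.* If $p<\theta$, then $K\ge Z$ and $|H|\le K-x$. At least $K+1$ advertisers have valuation at least $\theta$, so $\ell\ge x(\theta-p)$. By (10), the revenue $|H|\,p$ falls short of $K\theta$ by at most $2x+n_B+m\ell/x$.

*Welfare.* The $K$ highest valuations sum to at most $Kp+\sum_i(v_i-p)^+$. The welfare is $|H|\,p+\sum_{i\in H}(v_i-p)$. By (10), the difference is at most $2x+n_B+\ell$.

Skipping the main auction with probability $1/n$ costs at most $1$ in either objective. We have $\mathbb E[n_B]=n\delta$, $m\le n$, and $x\le n$. So the loss is at most

$$2x+n\delta+1+\frac nx\Big(D+\tfrac32n\delta+2\Big).$$

The choice of $x$ gives $n\delta\le n^2\delta/x=n^2g^{1/3}x^{-4/3}\le x$ and $1\le n/x\le x$. The loss is therefore at most $8x+nD/x$. ∎
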